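\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs, array}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\op}[1]{\textsf{#1}}
\newcommand{\Pos}{\mathcal{P}}

\title{Unbounded Perfect Information Hearthstone is Undecidable,
and $\Pi^1_1$-complete with Finite Turns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hearthstone with perfect information and with no limit on deck size, playing time, number of turns, or the Attack and Health of minions.
Deciding whether a given position of this game is a forced win is known to be PSPACE-hard.
We prove that it is undecidable, and so is deciding whether the player can win in the current turn.
If every turn must consist of finitely many actions, the forced win problem is $\Pi^1_1$-complete.
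Each result holds for one fixed position in which only the Attack of one minion varies, with the usual limits of 7 minions per side and 10 cards per hand.
In the reduction, a finite deck forces the player to guess and verify a solution of a Diophantine equation.
The proofs are relative to the rules and card texts stated in the paper.
\end{abstract}

\section{Introduction}

\textit{Hearthstone} is a digital collectible card game for two players, published by Blizzard Entertainment.
Each player has a hero and a deck, and tries to destroy the other hero by means of minions and spells.
Some combinations of cards allow an action to be repeated at will, so a small position can have infinitely many continuations.

Many board games and video games become NP-hard, PSPACE-hard or EXPTIME-hard when their size is allowed to grow; see Hearn and Demaine \cite{hd}.
Card games can be much harder.
In 2019, Churchill, Biderman, and Herrick \cite{cbh} showed that the outcome of Magic: The Gathering is undecidable, and in 2020, Biderman \cite{biderman} showed that its mate-in-$n$ problem is as hard as arithmetic.
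In 2026, Dalaklis and Fields \cite{df} built Turing machines in Riftbound, and Nicolosi, Pisciotta, and Bresolin \cite{npb} proved that deciding whether a given computable strategy wins in Yu-Gi-Oh!\ is $\Pi^1_1$-complete.
These last two results concern a prescribed strategy, whereas we ask whether any winning strategy exists.

Less is known about Hearthstone.
In 2020, Hoffmann, Lynch, and Winslow \cite{hlw} proved that mate-in-1, also called finding lethal, is NP-hard, and they asked for an upper bound on its complexity.
In 2023, Zhang \cite{zhang} proved that mate-in-$n$ and the forced win problem are PSPACE-hard with perfect information and arbitrarily large decks, and raised the question of EXPTIME-hardness or EXPSPACE-hardness.
To our knowledge, this is the strongest earlier result.

We work in the same generalization as Zhang, with a different selection of cards.
We show that mate-in-1 is already $\Sigma^0_1$-complete, that is, equivalent to the halting problem.
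Mate-in-$n$ for every $n$ and the forced win problem are undecidable too (Theorem~\ref{thm:lethal}).
If each turn must be finite, the forced win problem is $\Pi^1_1$-complete (Theorem~\ref{thm:win}), and hence strictly harder than deciding all of first-order arithmetic.

Several of our devices come from earlier work.
A deck of known order and a nearly full hand are used in \cite{hlw}.
From \cite{zhang} we take a chain of draws paid for by Innervate, untargetable minions that force the target of a spell, the doubling ability of Gahz'rilla, and the use of Backstab and Mortal Coil as checks.
Players choose integers through unbounded play in \cite{biderman} and \cite{npb}, and the finite turn convention is that of \cite{npb}.
The number theory is due to Pheidas \cite{pheidas}.
The main new ingredient is a machine made of two minions which verifies any Diophantine equation in a single pass through a finite deck.

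\section{Mechanism of Hearthstone}\label{sec:rules}

\textbf{Overview.}
The friendly player (she) and the enemy player (he) take turns.
A player wins when the other hero is destroyed and his or her own hero survives.
At the start of a turn the player's Mana is refilled, here always to 10, and the player draws a card.
A drawn card goes to the right end of the hand, unless the hand already holds 10 cards, in which case the card is destroyed.
Drawing from an empty deck damages the hero.
During a turn, the player may play cards, attack, and use the Hero Power.

\textbf{Minion Cards.}
Each side of the battlefield is a row of at most 7 minions.
We describe a minion by $(a,h,m)$, its Attack, current Health, and maximum Health.
It is \emph{damaged} if $h<m$, and it dies if $h\le 0$.
Damage lowers $h$.
A bonus $+i/+j$ adds $i$ to $a$ and adds $j$ to both $h$ and $m$, so a damaged minion stays damaged.
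Swapping Attack and Health turns $(a,h,m)$ into $(h,a,a)$.
A copy of a minion has the same three numbers and the same enchantments as the original.
A minion that changes sides keeps them too, and goes to the right end of its new row.
None of our minions can attack in the turn in which it is summoned or changes sides.

\textbf{Spell Cards.}
A spell takes effect once and is then gone.
A spell that needs a target cannot be cast when it has no legal target.

\textbf{Hero Powers.}
Both our heroes have the Hero Power Fireblast, which deals 1 damage to a chosen hero or minion.
We call one use of it a \emph{ping}.
A player can ping only if he or she has not yet done so in this turn, or currently controls a Coldarra Drake.
Our pings cost no Mana, which is the lasting effect of Raza the Chained.
The combination of these two cards is well known to players.

\textbf{Keywords.}
An \emph{Elusive} character cannot be targeted by the spells or Hero Power of either player.
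A minion with \emph{Stealth} cannot be targeted by the opposing player.
Neither keyword protects against untargeted effects.
A minion with \emph{Taunt}, and without Stealth, prevents attacks on its hero.
An \emph{Inspire} effect occurs after each use of its controller's Hero Power, once the damage and its consequences have been resolved.

\textbf{Generalizing.}
As in \cite{zhang}, both players see the whole position, including the order of the decks, and there is no limit on deck size, playing time, number of turns, Attack, or Health.
The input is a position in the friendly player's turn, after her draw, with numbers written in binary.
It is a \emph{forced win} if she has a strategy that wins against every defence.
It is a \emph{mate-in-$n$} if she has such a strategy that needs at most $n$ of her turns, counting the current one.
The \emph{finite turn convention} says that a turn may contain any finite number of actions, but not infinitely many.
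Only Theorem~\ref{thm:win} needs it.

\textbf{Others.}
We use the Wild format.
The texts of our cards are listed in the Appendix, and none of them involves randomness.
Our theorems are about the game defined by those texts and the rules above; the construction has not been run in the game client, which has the limits we removed.
Costs and printed numbers change between patches.
We only need that Innervate costs 0, that every card costs at most 10, and that Coldarra Drake and Mukla's Champion have at least 3 Health.

\section{Complexity of Hearthstone}

\subsection{Ordered Systems}

We first describe the problem from which we reduce.
All unknowns range over the positive integers.
Write $x\preceq y$ if $y=2^kx$ for some integer $k\ge0$.
A \emph{term} is a nonempty sum of unknowns and $1$'s, with repetition allowed.
A \emph{system} is a finite set of equations between terms and of \emph{links} $u\preceq v$ between unknowns.
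A relation is \emph{definable} if it is a projection of the solution set of a system.
With extra unknowns we can express $s<t$ and $s\preceq t$ for terms $s$ and $t$.
In particular, $1\preceq P$ says that $P$ is a power of two.

The next lemma is essentially due to Pheidas \cite{pheidas}; see also Rybalov \cite{rybalov} for a related result.
We include a proof of the form we need.

\begin{lemma}\label{lem:mult}
The relation $z=xy$ is definable.
\end{lemma}

\begin{proof}
First let $P=2^s$. We claim that
\[
y=Px \iff 2x+1\preceq 2y+P \ \text{ and }\ 2x+3\preceq 2y+3P .
\]
The forward direction is clear.
Conversely, put $w=2x+1\ge3$, and let $2y+P=2^rw$ and $2y+3P=2^t(w+2)$.
Then $2^{s+1}=2^t(w+2)-2^rw$.
If $r>t$, the right side is negative.
If $r<t$, it is $2^r$ times an odd number greater than 1.
So $r=t$, which gives $s=r$ and $y=Px$.
Hence we may use products in which one factor is a power of two.

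Now $z=xy$ if and only if there are powers of two $B,P,Q$ and positive integers $u,v,i,j$ such that $x<B$, $y<B$, $P=B\cdot B$, $z<P$, and
\begin{align*}
Q-1&=(P-1)u, & u&=y+(P-1)i,\\
(Q-1)x&=(P-1)v, & v&=z+(P-1)j.
\end{align*}
Indeed, these conditions give $v=xu$, so $z\equiv xy \pmod{P-1}$.
Both $z$ and $xy$ lie between $1$ and $P-1$, so they are equal.
Conversely, if $z=xy$, choose a power of two $B>\max(x,y)$, and put $P=B^2$, $N=y+P-1$, and $Q=P^N$.
Then $u=1+P+\dots+P^{N-1}$ is greater than $y$ and congruent to $y$ modulo $P-1$.
This determines $i\ge1$, and we take $v=xu$ and $j=xi$.
After the negative summands are moved to the other side, all the conditions have the allowed form.
\end{proof}

Our machine will hold only one unknown at a time, so we need systems of a special shape.
A system with unknowns $x_1,\dots,x_n$ and equations $L_1=R_1,\dots,L_\ell=R_\ell$ is \emph{ordered} if

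(i) every link has the form $x_{i-1}\preceq x_i$, and

(ii) the indices of the unknowns never decrease when $L_1,\dots,L_\ell$ are read from left to right, and the same holds for $R_1,\dots,R_\ell$.

It \emph{defines} the set of values of $x_1$ in its solutions.
For example,
\begin{equation}\label{eq:example}
1=x_2,\qquad x_1+1+1=x_3,\qquad x_2\preceq x_3
\end{equation}
is ordered and defines $\{2,6,14,30,\dots\}$.

\begin{lemma}\label{lem:ordered}
Every recursively enumerable set of positive integers is defined by an ordered system.
\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{davis}, such a set is the set of values of one unknown in the positive integer solutions of a polynomial equation with integer coefficients.
By Lemma~\ref{lem:mult}, it is therefore the set of values of $y_1$ in the solutions of a system in unknowns $y_1,\dots,y_r$.

We rewrite this system as a circuit made of the following gates.
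Each gate has its own unknowns, a list of input terms, and a list of output terms.

\begin{center}\small
\begin{tabular}{lll@{\qquad\qquad}lll}
\toprule
Gate & Inputs & Outputs & Gate & Inputs & Outputs\\
\midrule
create & none & $u$ & compare & $u,\ u$ & none\\
one & none & $1$ & add & $u,\ v$ & $u+v$\\
keep & $u$ & $u$ & left difference & $u,\ u+v$ & $v$\\
duplicate & $u$ & $u,\ u$ & right difference & $u+v,\ v$ & $u$\\
delete & $u$ & none & link ($u\preceq v$) & $u$ & $v$\\
\bottomrule
\end{tabular}
\end{center}

A circuit is a sequence of layers, each a row of gates, in which every layer has as many inputs as the previous layer has outputs.
Number the unknowns layer by layer and from left to right, with $u$ before $v$ in each gate.
For all $(t,k)$ in lexicographic order, write the equation whose left side is the $k$th output of layer $t$ and whose right side is the $k$th input of layer $t+1$.
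These equations and the links of the gates form an ordered system.

Two neighbouring values can be exchanged in four layers, by an additive version of the usual crossover for planar circuits:
\[
(y,z)\to(y,y,z,z)\to(y,\,y+z,\,z)\to(y,\,y+z,\,y+z,\,z)\to(z,y).
\]
The last step uses the two difference gates, and all other values pass through keep gates.

Let the first layer create $y_1,\dots,y_r$, so that $x_1=y_1$.
For each equation or link of the given system, duplicate the values that it needs, move the duplicates to the right end, and check the condition there with one, add, link, and compare gates.
Finally delete $y_1,\dots,y_r$.
An assignment to the first layer extends to a solution of the circuit exactly when it solves the given system.
\end{proof}

\subsection{Overview of the Reduction}

The input number is the Attack of a Gahz'rilla, a minion whose Attack doubles whenever it takes damage.
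The friendly deck is a program.
It makes a second Gahz'rilla, and then lets the friendly player choose the unknowns of an ordered system one after another.
The left sides of the equations are recorded in the binary digits of one Gahz'rilla's Attack, and the right sides in those of the other.
She reaches the winning card only if the two records agree.

\textbf{The position.}
Let $D$ be a list of cards and let $a\ge4$.
In the position $\Pos_D(a)$, each hero has 1 Health, no Armor, no weapon, and a free Fireblast, which has not been used in this turn.
The battlefield is shown in Table~\ref{tab:board}.
We call the eight Elusive minions \emph{fixtures}.
Their Health is irrelevant.

\begin{table}[htbp]\small
\centering
\caption{Initial battlefield, from left to right. All nine minions carry a Sinful Brand.}
\label{tab:board}
\begin{tabular}{lllll}
\toprule
Side & Minion & Attack & Status & Purpose\\
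\midrule
Enemy & Coldarra Drake & $\ge3$ & Elusive & unlimited enemy pings\\
 & Mukla's Champion $\times2$ & $\ge3$ & Elusive & record enemy pings\\
 & Kobold Monk & $\ge3$ & Elusive & shields the hero from pings\\
 & Chronochiller & $\ge3$ & Elusive, Taunt & stops the regular draw\\
 & Gahz'rilla & $a$ & 9 Health & holds the input\\
\midrule
Friendly & Stargazer Luna & $\ge3$ & Elusive & draws the next card\\
 & Kobold Monk & $1$ & Elusive & shields the hero from pings\\
 & Chronochiller & $\ge3$ & Elusive, Taunt & stops the regular draw\\
\bottomrule
\end{tabular}
\end{table}

A player who attacks with a branded minion dies, while Taunt protects the other hero.
Minions that arrive on the friendly side during the program cannot attack in that turn.
So we may ignore attacks, and likewise pings at one's own hero.

There are never any Demons, so Sacrificial Pact can never be played.
We call this card a \emph{blank}.
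The enemy has ten blanks in his hand and one in his deck.
The friendly hand consists of nine blanks and, at the right end, the first card of $D$.
The friendly deck contains the other cards of $D$ in order, with three kinds of insertions.
Ten Innervates precede each of these cards.
One further Innervate and then one blank directly follow each Flare and each Mortal Coil.
One blank lies at the bottom.

\begin{lemma}\label{lem:order}
While Stargazer Luna is in play, the friendly player can play the cards of $D$ only in order and without omissions, and she always has enough Mana.
If a Mortal Coil does not kill its target, she can play no further card of $D$.
\end{lemma}

\begin{proof}
When she plays her right-most card, nine blanks remain and Luna draws the next card.
Ten Innervates pay for any card.
A Flare, or a Mortal Coil that kills, first draws the inserted Innervate and thereby fills the hand, so Luna's draw destroys the inserted blank.
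After a Mortal Coil that does not kill, Luna draws the Innervate, and playing it draws the blank.
The hand then consists of ten blanks.
The bottom card ensures that she never draws from an empty deck.
\end{proof}

\textbf{The instructions.}
Call a minion \emph{exposed} if the friendly player can target it.
A configuration during her turn is \emph{standard} if she has already pinged in this turn, her row contains only fixtures, including Luna, and the enemy row consists of his five fixtures, then a Gahz'rilla $U$ with Stealth, then a Gahz'rilla $V$ without Stealth.
Both must have positive Attack.
In a standard configuration she cannot ping, and $V$ is the only exposed minion.

Table~\ref{tab:instr} defines nine blocks of cards, called instructions.
She \emph{completes} a block if she plays all its cards in the current turn.

\begin{table}[htbp]\small
\centering
\caption{Instructions. Here $V=(a,h,m)$ and $U=(a',h',m')$.}
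\label{tab:instr}
\begin{tabular}{l>{\raggedright\arraybackslash}p{6.3cm}>{\raggedright\arraybackslash}p{6.8cm}}
\toprule
Name & Cards & Effect\\
\midrule
\op{swap} & Topsy Turvy & $V\gets(h,a,a)$\\
\op{fire} & Inner Fire & $V\gets(h,h,m)$\\
\op{dbl} & Blessed Champion & $V\gets(2a,h,m)$\\
\op{inc} & Whirling Blades & $V\gets(a+1,h,m)$\\
\op{heal} & Ancestral Healing & $V\gets(a,m,m)$\\
\addlinespace
\op{loop} & Coldarra Drake, Grim Rally, Mind Control, Treachery & $V\gets(2^ka,h-k,m)$ for any $k$ of her choice with $0\le k<h$\\
\addlinespace
\op{test} & Mind Control, Molten Reflection, Mortal Coil, Treachery & requires $h=1$; changes nothing\\
\addlinespace
\op{flip} & Mind Control, Flare, Conceal, Treachery, Mind Control, Treachery & $U$ and $V$ exchange roles\\
\addlinespace
\op{hit} & Betrayal, then the cards of \op{flip} & requires $h'>a$; $U\gets(2a',h'-a,m')$, then $U$ and $V$ exchange roles\\
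\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:instr}
From a standard configuration, the friendly player can complete an instruction if and only if its requirement holds.
The resulting configuration is standard, and the possible effects on $U$ and $V$ are exactly those in Table~\ref{tab:instr}.
No fixture is harmed, whether or not she completes the instruction.
\end{lemma}

\begin{proof}
The first five instructions have $V$ as their only legal target.

In \op{loop}, she can ping exactly while her Drake is alive.
The exposed minions are the Drake and $V$.
If she kills the Drake by pings, Grim Rally has no target.
Otherwise Grim Rally must destroy the Drake, and its bonus goes only to her fixtures.
Each ping on $V$ doubles its Attack and removes 1 Health.
If $V$ dies, Mind Control has no target.
Otherwise Mind Control and Treachery take $V$ and put it back.

In \op{test}, she must take $V$ and copy it.
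Mortal Coil must hit one of these two identical minions.
By Lemma~\ref{lem:order}, she can continue exactly when it dies, that is, when $h=1$.
Treachery then returns the other one, which has the same numbers as $V$ had.

In \op{flip}, she must take $V$.
Flare removes Stealth from $U$, Conceal gives Stealth to $V$, and Treachery must return $V$.
Now only $U$ is exposed, and the last two cards move it to the right of $V$.

In \op{hit}, Betrayal must target $V$, whose only neighbour is $U$.
So $U$ takes $a\ge1$ damage and its Attack doubles.
If $U$ dies, the second Mind Control of \op{flip} has no target.

Whenever Treachery is cast the enemy has at most six minions, and the friendly row never has more than five.
Thus the limit of seven does not interfere.
\end{proof}

\subsection{The Deck in Detail}

Write $\langle S,T,X\rangle$ for a standard configuration in which $V=(S,X,X)$ and $U$ has Attack $T$.
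The numbers $S$ and $T$ are the two records, and $X$ is the current unknown.

\textbf{The opening.}
The list $D$ begins with the cards in Table~\ref{tab:open}.
They read the input and let the friendly player choose one arbitrarily large number.

\begin{table}[htbp]\small
\centering
\caption{The opening.}
\label{tab:open}
\begin{tabular}{c>{\raggedright\arraybackslash}p{9.3cm}l}
\toprule
Step & Cards & Purpose\\
\midrule
1 & Shadow Word: Horror, Topsy Turvy, Humility & read the input\\
2 & Mind Control, Conceal, Treachery & hide Gahz'rilla\\
3 & Coldarra Drake, Rampage, Mukla's Champion, Backstab & get two damaged helpers\\
4 & Flare, Mind Control, Grim Rally, Grim Rally, Backstab & choose a large number\\
5 & Topsy Turvy, Blessed Champion, Topsy Turvy & double the Health\\
6 & Molten Reflection, Treachery, Conceal, Treachery, Mind Control, Treachery & create $U$ and $V$\\
7 & \op{hit}, \op{swap}, \op{swap}, \op{flip}, \op{dbl}, \op{flip} & recover the input\\
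\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:open}
Let $b\ge 4$ be the Attack of Gahz'rilla when the first Topsy Turvy is cast.
If the friendly player completes the opening, the result is $\langle H,H,2b-6\rangle$ for some $H\ge1$.
She can complete it with $H$ arbitrarily large.
The first card destroys her Kobold Monk, and no other fixture is harmed.
\end{lemma}

\begin{proof}
Her Monk is the only minion with Attack at most 2.
Call the Gahz'rilla $G$.
It is the only exposed minion in steps 1 and 2, and Topsy Turvy leaves it undamaged with Health $b$.
After step 2 it is on the enemy side with Stealth.

In step 3, the only possible target of Rampage is the new Drake, and the Drake must be damaged.
So she must ping it, and from then on she can ping only while she controls a Drake.
Backstab needs an undamaged target, so it hits the new Champion.
Both helpers are now damaged, and they remain damaged for as long as they live.

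In step 4 she must take $G$.
At most three minions are exposed, and the two Grim Rallies destroy two of them.
The remaining one must be undamaged for Backstab to be cast.
Hence it is $G$, both helpers are dead, and $G$ has taken no damage since the first Topsy Turvy.
Since Humility, therefore, its numbers have changed only through bonuses of $+1/+1$.
Just before Backstab we have
\[
G=(1+j,\ b+j,\ b+j)
\]
for some $j\ge2$.
Every $j\ge2$ is possible.
She pings the Drake once before Rampage, and $j-2$ more times after taking $G$; each time, the Champion gives $+1/+1$ to both the Drake and $G$.
She then destroys the two helpers.

From here on she cannot ping.
Put $p=2+2j$.
After Backstab, $G$ has Attack $p$ and Health $b+j-2$.
After step 5 it has Attack $p$ and Health $p+2b-6$.
In step 6 she copies $G$, gives either copy to the enemy, conceals the other and gives it away too, and then moves the exposed copy to the right end.
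This configuration is standard.
By Lemma~\ref{lem:instr}, \op{hit} leaves an exposed Gahz'rilla with Attack $2p$ and Health $2b-6\ge2$.
Two swaps make it undamaged, and the last three instructions raise the Attack of the other one to $2p$.
So $H=2p=4+4j$.
\end{proof}

\textbf{Choosing unknowns.}
Let \op{guess} be the block \op{swap}, \op{loop}, \op{fire}, \op{heal}, \op{swap}.
It acts on $V$ by
\begin{align*}
(S,h,m)&\to(h,S,S)\to(2^kh,\,S-k,\,S)\to(S-k,\,S-k,\,S)\\
&\to(S-k,\,S,\,S)\to(S,\,S-k,\,S-k).
\end{align*}
So it preserves the Attack $S$ and leaves $V$ undamaged, with any Health from $1$ to $S$ that she likes.

Let \op{scale} be the block \op{swap}, \op{loop}, \op{heal}, \op{swap}.
It acts by
\[
(S,X,X)\to(X,S,S)\to(2^kX,\,S-k,\,S)\to(2^kX,S,S)\to(S,\,2^kX,\,2^kX).
\]
So it replaces $X$ by $2^kX$, for any $k$ of her choice with $0\le k<S$.

\textbf{Writing the records.}
The following blocks append binary digits to $S$ or to $T$, and preserve the other two entries of $\langle S,T,X\rangle$.

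\begin{center}\small
\begin{tabular}{lll}
\toprule
Digits & Append to $S$ & Append to $T$\\
\midrule
$\mathtt 0$ & \op{dbl} & \op{flip, dbl, flip}\\
$\mathtt 1$ & \op{dbl, inc} & \op{flip, dbl, inc, flip}\\
$\mathtt 0^{X+1}$ & \op{loop, test, heal, dbl, dbl} & \op{swap, flip, guess, flip, hit, test,}\\
 & & \op{heal, loop, test, flip, swap}\\
\bottomrule
\end{tabular}
\end{center}

The first two rows are clear.
In the last block for $S$, the test forces exactly $X-1$ pings on $V$.
Then \op{heal} restores the Health to $X$, and two doublings give Attack $2^{X+1}S$.

In the last block for $T$, call the initially exposed Gahz'rilla $G_1$ and the other one $G_2$.
After \op{swap, flip, guess, flip}, we have $G_1=(X,S,S)$ exposed and $G_2=(T,Y,Y)$, for any chosen $Y$ with $1\le Y\le T$.
Then \op{hit} makes $G_2=(2T,Y-X,Y)$ and exposes it, and \op{test} forces $Y=X+1$.
After \op{heal}, the pair \op{loop, test} forces exactly $X$ pings on $G_2$, which gives it Attack $2^{X+1}T$.
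Finally \op{flip, swap} restores $G_1=(S,X,X)$.
This block can be completed exactly when $X<T$.
The other five can always be completed.

\textbf{The main part.}
Fix an ordered system with unknowns $x_1,\dots,x_n$ and equations $L_j=R_j$ for $1\le j\le\ell$.
Add to $L_j$ one extra summand $1$ for each occurrence of an unknown in $R_j$, and vice versa.
The \emph{left script} lists the summands of the enlarged left sides in order, with a separator after each side.
The \emph{right script} is defined in the same way.
Because the system is ordered, each script can be cut into $n$ consecutive, possibly empty, pieces such that the $i$th piece contains no unknown other than $x_i$.

After the opening, $D$ continues with $n$ stages.
For $i>1$, stage $i$ begins with \op{scale} if $x_{i-1}\preceq x_i$ is a link, and with \op{guess} otherwise.
Every stage $i$ then writes the $i$th left piece to $S$ and the $i$th right piece to $T$.
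An occurrence of $x_i$ is written as $\mathtt 0^{X+1}$, a summand $1$ as $\mathtt 0$, and a separator as $\mathtt 1$.

Give $x_i$ the value that $X$ has while stage $i$ is writing.
Let $c_j$ be the total number of occurrences of unknowns in the $j$th equation.
At the end, the binary expansions of $S$ and $T$ are that of $H$ followed by, respectively,
\begin{equation}\label{eq:words}
\mathtt 0^{L_1+c_1}\mathtt 1\cdots\mathtt 0^{L_\ell+c_\ell}\mathtt 1
\qquad\text{and}\qquad
\mathtt 0^{R_1+c_1}\mathtt 1\cdots\mathtt 0^{R_\ell+c_\ell}\mathtt 1,
\end{equation}
where $L_j$ and $R_j$ stand for the values of the original terms.
Thus $S=T$ if and only if all the equations hold.
For the solution $(2,1,4)$ of \eqref{eq:example}, both words are $\mathtt{0010000001}$.

\textbf{The ending.}
The list $D$ ends with \op{flip, inc, swap, flip, hit, test} and then Sinister Strike.
The first four instructions give $U$ Health $T+1$.
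Then \op{hit} subtracts $S$, and \op{test} requires $T+1-S=1$.
So she can reach Sinister Strike exactly when $S=T$, and it kills the enemy hero.

We summarize the construction.
A \emph{waiting position} is one that differs from $\Pos_D(a)$ at most in the current and maximum Health of Gahz'rilla and in bonuses on the enemy fixtures.

\begin{lemma}\label{lem:main}
For every recursively enumerable set $W\subseteq\{4,5,\dots\}$ there is a list $D$ with the following properties in every waiting position in which Gahz'rilla has Attack $a\ge4$ and Health at least 2.

(i) The friendly player can win in the current turn if and only if $a\in W$ or $2a\in W$.
If $2a\in W$, she can do so by first pinging Gahz'rilla.

(ii) If she plays a card and then ends the turn without winning, the enemy can win in his next turn.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ordered}, choose an ordered system that defines $\{2b-6: b\in W\}$, and build $D$ from it as above.
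The preceding arguments apply to every waiting position.
She can ping at most once before the first Topsy Turvy, so the number $b$ in Lemma~\ref{lem:open} is $a$ or $2a$, as she chooses.

Suppose she wins in this turn.
The enemy Monk is never harmed, so she cannot ping the enemy hero and must cast Sinister Strike.
By Lemma~\ref{lem:order}, she has then completed every block.
The values $x_1=2b-6,x_2,\dots,x_n$ satisfy the links by the effect of \op{scale}, and they satisfy the equations by \eqref{eq:words}.
So $b\in W$.

Conversely, let $b\in W$, and fix a solution with $x_1=2b-6$.
She completes the opening with $H>\max_i x_i$.
The records never decrease, so \op{guess} can produce each $x_i$, and $X<T$ holds whenever it is needed.
For a link $x_i=2^kx_{i-1}$ we have $k<x_i<S$, so \op{scale} can produce $x_i$ as well.
She therefore ends with $S=T$ and wins.

For (ii), her first card destroys her Monk, so the enemy can ping her hero.
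\end{proof}

\subsection{Mate-in-1}

Let $\Pos^-_D(a)$ be $\Pos_D(a)$ without the friendly Kobold Monk.
The upper bounds below concern positions made of the cards in the Appendix.
They hold equally for any larger set of deterministic cards whose effects are computable.

\begin{theorem}\label{thm:lethal}
In perfect information Hearthstone, generalized as in Section~\ref{sec:rules}, mate-in-1 is $\Sigma^0_1$-complete.
Mate-in-$n$ for every $n\ge1$ and the forced win problem are $\Sigma^0_1$-hard, and hence undecidable.
Hardness holds under polynomial time reductions, for the positions $\Pos^-_D(a)$ with one fixed list $D$.
\end{theorem}

\begin{proof}
Let $K$ be the set of binary strings that encode a Turing machine together with an input that it accepts.
Every recursively enumerable language reduces to $K$ in polynomial time.
Let $W$ consist of the numbers with binary expansion $\mathtt{11}w\mathtt 1$ for $w\in K$, and take $D$ from Lemma~\ref{lem:main}.

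The absence of her Monk does not affect part (i) of that lemma.
All members of $W$ are odd, so she can win in the first turn of $\Pos^-_D(a)$ exactly when $a\in W$.
If she ends that turn without winning, the enemy pings her hero and wins.
So for these positions, mate-in-$n$ and forced win are both equivalent to $a\in W$.

Finally, mate-in-1 is in $\Sigma^0_1$, since we can enumerate all finite sequences of actions and check whether one of them wins.
\end{proof}

This proof does not use the ability of Chronochiller, because the game is decided before the enemy's deck runs out or her next turn begins.

\subsection{Forced Wins}

In $\Pos_D(a)$ the friendly player may wait for any number of turns before she plays her first card.
While she waits, nobody draws, the enemy has no playable card, and Gahz'rilla is the only target for a ping.
She can ping it once per turn, which changes its Attack $a$ to $2a$ and removes 1 Health.
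He can ping it any number of times.
If it has at least 2 Health, his ping and his two Champions change $a$ to $2a+2$ and add 1 Health in total.

For even $a$, call the binary expansion of $a/2$ the \emph{history}.
Each of her pings appends $\mathtt 0$ to the history, and each of his appends $\mathtt 1$.
So he can announce one integer in each turn, and neither player can alter the earlier announcements.

\begin{theorem}\label{thm:win}
In perfect information Hearthstone, generalized as in Section~\ref{sec:rules} and with the finite turn convention, the forced win problem is $\Pi^1_1$-complete under computable many-one reductions.
Hardness holds for the positions $\Pos_D(a)$ with one fixed list $D$.
\end{theorem}

\begin{proof}
For membership, encode each turn by a natural number.
A friendly win occurs after finitely many turns, so the game is open and hence determined \cite{gs}.
Thus a position is a forced win if and only if, for every enemy strategy, some finite sequence of friendly turns defeats it.
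An enemy strategy can be encoded as a function $\mathbb N\to\mathbb N$, so this is a $\Pi^1_1$ condition.

For hardness, let $E\subseteq\mathbb N=\{0,1,\dots\}$ be $\Pi^1_1$-complete.
By Kleene's normal form \cite[Chapter 16]{rogers}, there is a decidable predicate $\rho$ on finite sequences such that
\[
e\in E\iff \text{for all }k_1,k_2,\ldots\in\mathbb N\text{ there is }r\ge0\text{ with }\rho(e,k_1,\dots,k_r).
\]
Let $W$ be the set of even $a\ge4$ whose history either contains $\mathtt{00}$ or has a prefix
\begin{equation}\label{eq:history}
\mathtt 1^{e+2}\,\mathtt 0\,\mathtt 1^{k_1+1}\,\mathtt 0\cdots\mathtt 1^{k_r+1}\,\mathtt 0
\end{equation}
for which $\rho(e,k_1,\dots,k_r)$ holds.
Take $D$ from Lemma~\ref{lem:main}, and let $a_e$ be the number with history $\mathtt 1^{e+2}$.
We show that $\Pos_D(a_e)$ is a forced win if and only if $e\in E$.

Suppose $e\in E$.
She begins each turn by pinging Gahz'rilla.
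If its Attack is then in $W$, she wins by Lemma~\ref{lem:main}(i), and otherwise she ends the turn.
As long as he pings at least once per turn, Gahz'rilla has at least 8 Health at the start of every turn, so it survives.
If he ever ends a turn without a ping, her next ping creates $\mathtt{00}$ and she wins.
Otherwise he pings $k_r+1$ times in his $r$th turn, where $k_r\in\mathbb N$ by the finite turn convention.
Her next ping produces the history \eqref{eq:history}.
Since $e\in E$, the Attack is in $W$ after finitely many turns.

Suppose $e\notin E$, and fix $k_1,k_2,\dots$ such that $\rho(e,k_1,\dots,k_r)$ fails for every $r\ge0$.
If she ends a turn in which she played a card, he wins by Lemma~\ref{lem:main}(ii).
Otherwise he answers her $r$th ping with $k_r+1$ pings, and he passes after a turn in which she did not ping.
Each of her turns then starts in a waiting position whose history is \eqref{eq:history} without its final $\mathtt 0$, for some $r\ge0$.
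For the corresponding Attack $a$, neither $a$ nor $2a$ is in $W$.
By Lemma~\ref{lem:main}(i), she never wins.
\end{proof}

\section{Comments}

Theorem~\ref{thm:lethal} implies the EXPTIME-hardness and EXPSPACE-hardness asked about in \cite{zhang}.
It also answers the question about upper bounds in \cite{hlw}, for large decks of known order and a card pool that contains our cards.
No card is ever returned to a deck, so the difficulty with random shuffling noted in \cite{zhang} does not arise.

Theorem~\ref{thm:win} cannot do without the finite turn convention.
If the enemy may avoid defeat by never ending his turn, we can treat single actions as moves, and the game tree is finitely branching.
By K\"onig's lemma, every forced win then has a finite winning strategy tree.
So the forced win problem is $\Sigma^0_1$-complete under that convention, by Theorem~\ref{thm:lethal}.

Chronochiller is the only one of our cards that is newer than \cite{zhang}.
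Both copies can be replaced by Merch Seller, which puts a random spell on top of the opponent's deck at the end of its controller's turn.
Both hands are full, so the next draw destroys that spell, and the random choice has no influence on the game.

Our theorems take the position as given.
Its features come from ordinary cards such as Raza the Chained, Adaptation (for Elusive), Sunfury Protector, and Humility, and methods for generating cards and arranging decks are described in \cite{hlw} and \cite{zhang}.
We have not written out a game that leads to the position from two 30-card decks.

Our decks have constant size, but they are far larger than the real game allows.
It remains open whether undecidability holds within the real deck limit.
The exact complexity of mate-in-$n$ for $n\ge2$ is also open.

\section*{Appendix}

These are the effects of the cards as used in the proofs.
None of the minions is a Demon.

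\begin{center}\small
\begin{tabular}{l>{\raggedright\arraybackslash}p{11cm}}
\toprule
Minion & Effect\\
\midrule
Chronochiller & You no longer draw a card at the start of your turn.\\
Coldarra Drake & You can use your Hero Power any number of times.\\
Gahz'rilla & Whenever this minion takes damage, double its Attack.\\
Kobold Monk & Your hero can't be targeted by spells or Hero Powers.\\
Mukla's Champion & Inspire: Give your other minions $+1/+1$.\\
Raza the Chained & When played, if your deck has no duplicates, your Hero Power costs 0 this game. (Only this lasting effect occurs in our positions.)\\
Stargazer Luna & After you play the right-most card in your hand, draw a card.\\
\bottomrule
\end{tabular}
\end{center}

\begin{center}\small
\begin{tabular}{l>{\raggedright\arraybackslash}p{10.6cm}}
\toprule
Spell & Effect\\
\midrule
Ancestral Healing & Restore a minion to full Health and give it Taunt.\\
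Backstab & Deal 2 damage to an undamaged minion.\\
Betrayal & Force an enemy minion to deal damage equal to its Attack to the minions next to it.\\
Blessed Champion & Double a minion's Attack.\\
Conceal & Give your minions Stealth until your next turn.\\
Flare & All minions lose Stealth. Destroy all enemy Secrets. Draw a card.\\
Grim Rally & Destroy a friendly minion. Give your minions $+1/+1$.\\
Humility & Change a minion's Attack to 1.\\
Inner Fire & Change a minion's Attack to be equal to its current Health.\\
Innervate & Gain 1 Mana Crystal this turn only.\\
Mind Control & Take control of an enemy minion.\\
Molten Reflection & Choose a friendly minion. Summon a copy of it.\\
Mortal Coil & Deal 1 damage to a minion. If that kills it, draw a card.\\
Rampage & Give a damaged minion $+3/+3$.\\
Sacrificial Pact & Destroy a friendly Demon. Restore 5 Health to your hero.\\
Shadow Word: Horror & Destroy all minions with 2 or less Attack.\\
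Sinful Brand & Brand an enemy minion. Whenever it attacks, deal damage to its hero. (Any positive amount suffices.)\\
Sinister Strike & Deal 3 damage to the enemy hero. (This spell has no target.)\\
Topsy Turvy & Swap a minion's Attack and Health.\\
Treachery & Choose a friendly minion and give it to your opponent.\\
Whirling Blades & Give a minion $+1$ Attack.\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
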